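# The Demi-closedness Principle and the Memory of Methods for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for the split common fixed point problem in Hilbert spaces usually assume the demi-closedness principle. We show that this assumption is tied to the memory of the method. We consider deterministic methods in an infinite-dimensional space which form linear combinations of stored vectors and operator values, with coefficients depending arbitrarily on all inner products observed so far. Suppose that such a method stores a bounded number of vectors and that its evaluation points converge weakly to a fixed point for every cutter satisfying the demi-closedness principle. We construct a uniformly continuous cutter of class $C^\infty$ whose only fixed point has positive distance from the span of all vectors computed by the method. The evaluations are exact if the method does not repeat evaluation points; otherwise these points undergo arbitrarily small perturbations. Conversely, any memory which tends to infinity, however slowly, suffices for strong convergence on all consistent problems with continuous quasi-nonexpansive operators.

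## 1 Introduction

In 2009 Censor and Segal [1] formulated the split common fixed point problem (SCFPP), an operator version of the split feasibility problem [2]. They worked in Euclidean spaces and needed only the closedness principle, which says that a norm limit of approximate fixed points is a fixed point. Every continuous operator has this property. The Hilbert space results of Moudafi [3] and of Wang and Xu [4] require the same for weak limits. This is the demi-closedness (DC) principle. Cegielski [5] proved that it is inherited by the operators from which such methods are built, and derived the convergence of many methods from one theorem. The principle is also assumed for strongly convergent methods [6,7], and it underlies the theory of weakly regular operators [8].

For a quasi-nonexpansive operator the DC principle does not follow from continuity, so one would like to do without it. Bauschke, Chen and Wang [9] showed that this is possible for the shrinking projection method of [10]. That method, however, stores one more half-space after every step. It is natural to ask whether a better choice of step sizes, inertial terms, anchors or aggregated half-spaces could achieve the same with fixed storage.

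We study this question for deterministic methods which work with linear combinations and inner products (Definition 3.1). The results are as follows.

1. Let the space be infinite-dimensional. Suppose that the number of stored vectors does not tend to infinity and that the evaluation points converge weakly to a solution under the DC principle. Then the method fails for a uniformly continuous cutter of class $C^\infty$ (Theorem 5.1). The evaluations are exact for non-repeating methods, and arbitrarily accurate for all other methods. The method cannot detect its failure, because every number it observes is the same as in a convergent run.
2. If the number of stored vectors may tend to infinity, at any prescribed rate, then every consistent SCFPP with quasi-nonexpansive operators satisfying the closedness principle can be solved with strong convergence (Theorem 5.2). For non-repeating methods this gives the exact condition on the memory (Corollary 5.1).
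3. The convergence of the evaluation points is essential in the first result. If they may wander, then two stored vectors suffice for every continuous cutter (Theorem 5.3).

The first result is the main one. The second is a simple modification of [6,9,10].

Earlier counterexamples, such as that of Genel and Lindenstrauss [11] to strong convergence, concern particular iterations. The memory lower bounds in [12,13] concern the number of steps in finite dimensions, with memory measured in bits, whereas here convergence itself is at stake. Fitting an operator to the run of a method goes back to Nemirovsky and Yudin [14]. Our proof regards the successive contents of the memory as hinges about which a convergent run can be bent. It uses a version of the duality, known from Borcea and Streinu [15], between the reach of a hinged chain and the shortest path through its hinges.

Section 2 fixes the terminology, and Sect. 3 describes the problem and the class of methods. The geometric tools are developed in Sect. 4 and the three results are proved in Sect. 5. Section 6 applies them to known iterations.

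## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex subset $C$, and $d(x,C)$ is the distance from $x$ to $C$. An operator $U:\mathcal H\to\mathcal H$ with $\operatorname{Fix}U\ne\emptyset$ is *quasi-nonexpansive* (QNE) if $\|Ux-z\|\le\|x-z\|$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}U$. It is a *cutter* if, for all such $x$ and $z$,

$$\langle Ux-x,z-x\rangle\ge\|Ux-x\|^2. \tag{1}$$

Every cutter is QNE, and $U$ is QNE if and only if $\frac12(\mathrm{Id}+U)$ is a cutter [6]. Put

$$H(a,b):=\{u\in\mathcal H:\langle u-b,a-b\rangle\le0\}.$$

Then (1) says that $\operatorname{Fix}U\subseteq H(x,Ux)$. Moreover, $C\subseteq H(a,P_Ca)$ and

$$\|u-b\|^2\le\|u-a\|^2-\|b-a\|^2\quad\text{for } u\in H(a,b). \tag{2}$$

An operator $U$ satisfies the *DC principle* if $x^k\rightharpoonup x$ and $Ux^k-x^k\to0$ imply $x\in\operatorname{Fix}U$. It satisfies the *closedness principle* if this implication holds whenever $x^k\to x$ in norm.

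We call a cutter $T$ *tame* if $T-\mathrm{Id}$ is Lipschitz continuous and maps sequences $x^k\rightharpoonup x$ to sequences converging in norm to $Tx-x$. Tame cutters are uniformly continuous and satisfy the DC principle.

## 3 Split Common Fixed Point Problem and Solution Methods

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Let $U_1,\dots,U_p$ be QNE operators on $\mathcal H_1$ and $T_1,\dots,T_r$ be QNE operators on $\mathcal H_2$. The SCFPP asks for a point of

$$F:=\bigcap_{i=1}^p\operatorname{Fix}U_i\cap\bigcap_{j=1}^rA^{-1}(\operatorname{Fix}T_j).$$

We suppose that $F\neq\emptyset$. By [5, Lemma 4.1], the operator $V_j:=\mathrm{Id}+\|A\|^{-2}A^*(T_j-\mathrm{Id})A$ is QNE and $\operatorname{Fix}V_j=A^{-1}(\operatorname{Fix}T_j)$. Hence $F$ is the set of common fixed points of the cutters

$$S_i:=\tfrac12(\mathrm{Id}+U_i),\qquad S_{p+j}:=\tfrac12(\mathrm{Id}+V_j).$$

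The block-iterative method of [5] is

$$x^{k+1}=x^k+\lambda_k\Big(\sum_{i=1}^p\nu_i^k(U_ix^k-x^k)+\sum_{j=1}^r\mu_j^k(V_jx^k-x^k)\Big), \tag{3}$$

where $\lambda_k\in[\varepsilon,1-\varepsilon]$, $\varepsilon>0$, and the weights are nonnegative with sum 1. If the $U_i$ and $T_j$ satisfy the DC principle and, for instance, the weights are positive constants, then $x^k$ converges weakly to a point of $F$ [5, Corollary 5.1].

A second family of methods has the form

$$x^{k+1}=P_{C_k}x^0,\qquad C_k:=H(x^k,S_{i_k}x^k)\cap H(x^0,x^k)\cap D_k, \tag{4}$$

where $i_k\in\{1,\dots,p+r\}$ and $D_k$ is an intersection of some half-spaces used in earlier steps. The choice $D_k=\mathcal H_1$ gives Haugazeau's method [6], and $D_k=C_{k-1}$ gives the shrinking projection method [9,10]. By induction, $F\subseteq C_k\subseteq H(x^0,x^{k+1})$. Put $r_k:=\|x^k-x^0\|$. By (2),

$$r_k\le d(x^0,F),\qquad \|S_{i_k}x^k-x^k\|^2\le\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2. \tag{5}$$

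For a negative result it is enough to take $\mathcal H_1=\mathcal H_2=\mathcal H$ and $A=\mathrm{Id}$, and to let all operators except one be the identity. We therefore define a general method for a single unknown operator $U$.

**Definition 3.1** A *method* starts with a finite list $\mathcal L_0$ of vectors in $\mathcal H$, which does not depend on $U$. In step $k\ge0$ it holds a finite list $\mathcal L_k$ and does the following.

(a) It forms a linear combination $x^k$ of the vectors in $\mathcal L_k$, called the *evaluation point*.

(b) It receives $y^k=Ux^k$ and records all inner products among $y^k$ and the vectors in $\mathcal L_k$.

(c) It forms a list $\mathcal L_{k+1}$ of linear combinations of these vectors.

The lengths of the lists and all coefficients are arbitrary functions of $k$ and of the numbers recorded so far. The length $m_k$ of $\mathcal L_k$ is the *memory*. The resulting infinite process is the *run* on $U$. Given positive tolerances $\delta=\{\delta_k\}$, a *$\delta$-run* is defined in the same way, except that $y^k=Ua^k$ for some $a^k$ with $\|a^k-x^k\|\le\delta_k$.

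Scalars are stored free of charge, and the rules for the coefficients need not be continuous or even computable.

**Definition 3.2** A method is *non-repeating* if, in every run on a cutter, $x^k\notin\{x^0,\dots,x^{k-1}\}$ whenever the displacements $y^l-x^l$, $l<k$, are linearly independent modulo $\operatorname{span}\mathcal L_0$.

Every $x^k$ is a linear combination of the starting vectors and the earlier displacements. If the latest displacement always has a nonzero coefficient in this combination, then the method is non-repeating.

## 4 Properties of Sequences of Subspaces

Let $E_k$, $k\ge0$, be finite-dimensional subspaces of a Hilbert space. A *path* is a finite or infinite sequence $u^s,u^{s+1},\dots$ with $u^k\in E_k$. Its *length* is $\sum_k\|u^{k+1}-u^k\|$. Denote by $\Lambda$ the set of limits of infinite paths of finite length. It is a linear subspace. Paths with linearly independent limits have linearly independent $k$-th terms for all large $k$, so

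$$\dim\Lambda\le\liminf_k\dim E_k. \tag{6}$$

**Lemma 4.1** *Let $s\ge0$ and $R,\varepsilon>0$. For all sufficiently large $t$, every path $u^s,\dots,u^t$ with*

$$\|u^s\|+\sum_{k=s}^{t-1}\|u^{k+1}-u^k\|\le R$$

*has a term satisfying $d(u^k,\Lambda)<\varepsilon$.*

*Proof* Otherwise, for infinitely many $t$, there is such a path whose terms all have distance at least $\varepsilon$ from $\Lambda$. All terms have norm at most $R$, and each $E_k$ is finite-dimensional. A diagonal argument gives an infinite path of length at most $R$ whose terms have distance at least $\varepsilon$ from $\Lambda$. Its limit belongs to $\Lambda$, a contradiction. □

Let $\{e_k\}_{k\ge0}$ be an orthonormal sequence. We identify $c\in\ell_2$ with $\sum_kc_ke_k$ and put

$$\Omega:=\{c\in\ell_2:\|c\|<1\text{ and }c_k>0\text{ for all }k\}.$$

The next theorem shows that subspaces of bounded dimension, which learn $c$ one coordinate at a time, cannot always contain a path of finite length leading to $c$.

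**Theorem 4.1** *For each $c\in\Omega$ let $E_k(c)$, $k\geq0$, be finite-dimensional subspaces. Suppose that $E_k(c)$ depends only on $c_0,\dots,c_{k-1}$ and that $\liminf_k\dim E_k(c)<\infty$ for each $c$. Let $\Lambda(c)$ be the corresponding space of limits. Then $c\notin\Lambda(c)$ for some $c\in\Omega$.*

*Proof* On the set of all $c\in\ell_2$ with positive coordinates, define the distance between $c\neq c'$ as $\|c-c'\|+2^{-n}$, where $n$ is the first index at which they differ. This metric is complete, because each coordinate of a Cauchy sequence is eventually constant. The subset $\Omega$ is open, so it is a Baire space. A base of neighborhoods of $c$ is formed by the sets $N(c,n,\eta)$ of positive sequences $c'$ with

$$c'_k=c_k\ \text{ for }k<n,\qquad\|c'-c\|<\eta.$$

Suppose that $c\in\Lambda(c)$ for all $c\in\Omega$. By (6), the sets $\Omega_j:=\{c\in\Omega:\dim\Lambda(c)\le j\}$ cover $\Omega$. Let $j$ be the least integer such that $\Omega_j$ is dense in some nonempty open set $O\subseteq\Omega$. Since $\Omega_0=\emptyset$, we have $j\ge1$. We obtain a contradiction by showing that $\Omega_{j-1}$ meets every nonempty open set $O'\subseteq O$.

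Choose $c^1\in\Omega_j\cap O'$, $n_0\ge0$ and $\eta>0$ with $N(c^1,n_0,3\eta)\subseteq O'$. Given $c^i\in\Omega_j$ and $n_{i-1}$, put $\Lambda_i:=\Lambda(c^i)$. Take $n_i>n_{i-1}$ so large that

- the conclusion of Lemma 4.1 holds for the subspaces $E_k(c^i)$ with $s=n_{i-1}$, $t=n_i$, $R=i$ and $\varepsilon=2^{-i}$;
- $\|P_{\Lambda_i}e_{n_i}\|\le2^{-i}$.

The second condition can be met because $\Lambda_i$ is finite-dimensional. Now choose

$$c^{i+1}\in\Omega_j\cap N\Big(c^i+\frac\eta ie_{n_i},\ n_i+1,\ 2^{-i}\eta\Big). \tag{7}$$

This is possible, since the neighborhood in (7) lies in $O'$. Indeed, its elements agree with $c^1$ below the index $n_0$, and their norm distance from $c^1$ is at most

$$\eta\Big(\sum_{l\ge1}l^{-2}\Big)^{1/2}+\eta\sum_{l\ge1}2^{-l}<\frac52\eta.$$

The increments $c^{i+1}-c^i$ consist of an orthogonal square-summable part and an absolutely summable part. Hence $c^i$ converges to some $c\in N(c^1,n_0,3\eta)$. This point agrees with $c^i$ below the index $n_i$. Therefore,

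$$E_k(c)=E_k(c^i)\quad\text{for }k\le n_i. \tag{8}$$

We claim that $c\in\Omega_{j-1}$. If not, there are $j$ paths $\{u_a^k\}_k$, $a=1,\dots,j$, in the subspaces $E_k(c)$, which have finite lengths and orthonormal limits. By (8) and the choice of $n_i$, for all large $i$ there are $k(i,a)\in[n_{i-1},n_i]$ and $w_a^i\in\Lambda_i$ with

$$\|u_a^{k(i,a)}-w_a^i\|<2^{-i}.$$

Since $k(i,a)$ is nondecreasing in $i$, we have $\sum_i\|w_a^{i+1}-w_a^i\|<\infty$.

The vectors $w_1^i,\dots,w_j^i$ converge to an orthonormal system, and $\dim\Lambda_i\le j$. For large $i$ they thus form a basis of $\Lambda_i$ in which every vector of norm at most 1 has coefficients in $[-2,2]$. Expanding $c^{i+1}\in\Lambda_{i+1}$ in the corresponding basis, we get

$$d(c^{i+1},\Lambda_i)\le2\sum_{a=1}^j\|w_a^{i+1}-w_a^i\|.$$

So these distances are summable. On the other hand, (7) gives

$$d(c^{i+1},\Lambda_i)\ge\langle c^{i+1}-P_{\Lambda_i}c^{i+1},e_{n_i}\rangle\ge\frac\eta i-2^{-i},$$

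and the right-hand side is not summable. This proves the claim and the theorem. □

If the limit of a sequence cannot be reached along a path of finite length, then the sequence can be bent about the subspaces until it has no strong cluster point.

**Theorem 4.2** *Let $X$ be a separable Hilbert space and let $E_k\subseteq X$ be finite-dimensional subspaces. Suppose that $x^k\in E_k$, $x^k\rightharpoonup\bar x$ and $\rho:=d(\bar x,\Lambda)>0$. Then there are orthogonal operators $R_k^0,R_k^1$ on $Y:=X\oplus\ell_2$ such that the linear isometries*

$$J_k:X\to X\oplus Y\oplus Y,\qquad J_ku:=\tfrac1{\sqrt3}(u,R_k^0u,R_k^1u), \tag{9}$$

*have the following properties:*

(i) *$J_k=J_{k-1}$ on $E_k$ for every $k\ge1$;*

(ii) *the sequence $\{J_kx^k\}$ has no norm-convergent subsequence.*

*Proof* We first show that for every $s\ge0$ there are $p_k\in X$, $k\ge s-1$, such that

$$p_{s-1}=0,\qquad\|p_k\|\le1,\qquad p_k-p_{k-1}\perp E_k\ \ (k\ge s),\qquad\lim_k\langle p_k,x^k\rangle>\frac\rho2. \tag{10}$$

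Take $t$ from Lemma 4.1 for $R=\|\bar x\|+\rho$ and $\varepsilon=\rho/2$. Put $u^{t+1}:=\bar x$ and minimize

$$\varphi(u^s,\dots,u^t):=\sum_{k=s}^t\|u^{k+1}-u^k\|$$

over $E_s\times\dots\times E_t$. Since $\|u^k-\bar x\|\le\varphi$ for each $k$, the minimum $\varphi^*$ is attained. If $\varphi^*\le\rho/2$, then every term of a minimizing path has distance at least $\rho/2$ from $\Lambda$, contrary to the choice of $t$. Thus $\varphi^*>\rho/2$.

By the subdifferential optimality condition at a minimizer, there are $p_s,\dots,p_t$ with

$$\|p_k\|\le1,\qquad\langle p_k,u^{k+1}-u^k\rangle=\|u^{k+1}-u^k\|,\qquad p_{k-1}-p_k\perp E_k,$$

where $p_{s-1}:=0$. Summation by parts gives $\langle p_t,\bar x\rangle=\varphi^*$. Setting $p_k:=p_t$ for $k>t$, we obtain (10).

Choose $0=s_0<s_1<\cdots$ as follows. Given $s_i$, let $\{p_k^i\}$ satisfy (10) for $s=s_i$, and take $s_{i+1}$ such that

$$\langle p_k^i,x^k\rangle>\rho/2\quad\text{for all }k\ge s_{i+1}. \tag{11}$$

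Let $\{f_i\}_{i\geq0}$ be the standard basis of the summand $\ell_2$ of $Y$, and define the unit vectors

$$q_k^i:=p_k^i+\sqrt{1-\|p_k^i\|^2}\,f_i.$$

Then $q^i_{s_i-1}=f_i$ and $q_k^i-q_{k-1}^i\perp E_k$ for $k\geq s_i$.

Fix $\sigma\in\{0,1\}$. For $i\equiv\sigma\pmod2$ and $s_i\le k<s_{i+2}$, let $O_k$ be the reflection in the hyperplane orthogonal to $q_k^i-q^i_{k-1}$. If this difference is zero, or if $k<s_\sigma$, let $O_k:=\mathrm{Id}$. Thus $O_k$ fixes $E_k$ pointwise, and $O_kq_k^i=q_{k-1}^i$ for $s_i\le k<s_{i+2}$. Put

$$R_k^\sigma:=O_0O_1\cdots O_k,\qquad R_{-1}^\sigma:=\mathrm{Id}.$$

Property (i) follows at once.

Let $i\equiv\sigma\pmod 2$. For $l<s_i$ the operator $O_l$ fixes $f_i$. Hence $R_l^\sigma f_i=f_i$ and $\langle R_l^\sigma x^l,f_i\rangle=0$. For $s_i\le k<s_{i+2}$ we have

$$R_k^\sigma q_k^i=R_{k-1}^\sigma q_{k-1}^i=\dots=R^\sigma_{s_i-1}f_i=f_i,$$

so $\langle R_k^\sigma x^k,f_i\rangle=\langle x^k,p_k^i\rangle$. By (11),

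$$\|J_kx^k-J_lx^l\|>\frac{\rho}{2\sqrt3}\quad\text{if }l<s_i\text{ and }s_{i+1}\le k<s_{i+2}.$$

Both parities occur in (9), so this holds for every $i$. For each fixed $l$ the inequality is therefore true for all large $k$, which proves (ii). □

The last tool turns such a sequence into an operator.

**Lemma 4.2** *Let $a^k\in\mathcal H$ be distinct points with no norm-convergent subsequence. Suppose that $d^k\to0$, $z\in\mathcal H$ and*

$$\langle d^k,z-a^k\rangle>2\|d^k\|^2,\qquad k\ge0. \tag{12}$$

*Then there is a uniformly continuous cutter $U$ of class $C^\infty$ with $\operatorname{Fix}U=\{z\}$ and $Ua^k=a^k+d^k$ for all $k$.*

*Proof* We may suppose that $\mathcal H$ is separable. In the general case we construct $U$ on a closed separable subspace $Y$ containing the data and use $UP_Y$, which has the same properties.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ which is positive exactly on $]-\infty,1[$. To a ball with center $a$ and radius $\theta$ we assign the bump function $\chi(\|x-a\|^2/\theta^2)$. Each of its derivatives is bounded.

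The set $Z:=\{a^k:k\geq0\}$ is closed and discrete. Choose disjoint closed balls $B_k$ with centers $a^k$ and radii tending to 0, such that $\langle d^k,z-x\rangle>2\|d^k\|^2$ for $x\in B_k$. They form a locally finite family, and $z\notin B_k$. Let $\beta_k$ be their bump functions.

The complement of $Z$ is a countable union of open balls. Sum their bump functions with positive coefficients so small that the series and all its derivatives converge uniformly, and the sum is at most $\frac12$. This gives a smooth Lipschitz function $\psi:\mathcal H\to[0,\frac12]$ which vanishes exactly on $Z$. Put

$$h(x):=\frac{\psi(x)(z-x)}{1+\|z-x\|^2},\qquad b(x):=\sum_k\beta_k(x)d^k,\qquad U:=\mathrm{Id}+h+b.$$

The map $h$ is smooth and Lipschitz. The series for $b$ is locally finite. It also converges uniformly, because the supports are disjoint and $d^k\to0$. Thus $U$ is smooth and uniformly continuous. Clearly, $Ua^k=a^k+d^k$ and $Uz=z$. Finally,

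$$\langle h(x)+b(x),z-x\rangle\ge2\|h(x)\|^2+2\|b(x)\|^2\ge\|h(x)+b(x)\|^2.$$

The middle expression is positive for $x\ne z$, since $h(x)\neq0$ for such $x$ outside $Z$, and $b(a^k)=d^k\ne0$ by (12). Hence $\operatorname{Fix}U=\{z\}$ and (1) holds. □

## 5 Convergence Results

**Theorem 5.1** *Let $\dim\mathcal H=\infty$. Consider a method in the sense of Definition 3.1 whose run on every tame cutter satisfies the following conditions:*

(i) *$\liminf_km_k<\infty$;*

(ii) *the evaluation points converge weakly to a fixed point of this cutter.*

*Then, for any positive tolerances $\delta$, there are a uniformly continuous cutter $U$ of class $C^\infty$, with $\operatorname{Fix}U=\{z\}$ and $\|z\|\le2$, and a $\delta$-run on $U$ such that*

$$d\Big(z,\ \overline{\operatorname{span}}\bigcup_{k\geq0}\big(\mathcal L_k\cup\{y^k\}\big)\Big)\ge1. \tag{13}$$

*The numbers recorded in this $\delta$-run equal those recorded in the run on a tame cutter which does not depend on $\delta$. If the method is non-repeating, then $U$ can be chosen so that these assertions hold for the exact run on $U$.*

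*Proof* *Step 1: a family of tame cutters.* Let $E_0:=\operatorname{span}\mathcal L_0$ and choose an orthonormal sequence $\{e_k\}_{k\geq0}$ in $E_0^\perp$. Put

$$X_k:=E_0\oplus\operatorname{span}\{e_l:l<k\},\qquad X:=\overline{\textstyle\bigcup_kX_k},\qquad|x|^2:=\|P_{E_0}x\|^2+\sum_k2^{-k}\langle x,e_k\rangle^2.$$

The seminorm $|\cdot|$ is sequentially weakly continuous and vanishes exactly on $X^\perp$, and $|x|\le\|x\|$. Let $\tau(t):=\max\{-1,\min\{1,t\}\}$. For $c\in\Omega$ define

$$G_c(x):=\sum_{k\geq0}\omega_k(x)\,\tau(c_k-\langle x,e_k\rangle)\,e_k,\qquad\omega_k(x):=2^{-k-2}\min\{1,|x-x^0|,\dots,|x-x^{k-1}|\}, \tag{14}$$

where $\omega_0:=\frac14$ and $x^0,x^1,\dots$ are the evaluation points of the run on $T_c:=\mathrm{Id}+G_c$.

This definition is a recursion. Suppose that $\mathcal L_k\subseteq X_k$ and $x^0,\dots,x^k$ have been determined from $c_0,\dots,c_{k-1}$. Whatever the later points are, $\omega_l(x^k)=0$ for $l>k$. So $g^k:=G_c(x^k)$ is determined by $c_0,\dots,c_k$ and lies in $X_{k+1}$. The answer $x^k+g^k$ then determines $\mathcal L_{k+1}\subseteq X_{k+1}$ and $x^{k+1}$.

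If $x^k$ differs from all earlier evaluation points, then

$$\langle g^k,e_k\rangle=\omega_k(x^k)c_k>0. \tag{15}$$

Applying this to the first occurrence of each point, we see that $g^k\ne0$ for all $k$.

Suppose that $G_c(x)=0$. Since $G_c(x)=G_c(P_Xx)$, the point $P_Xx$ is not an evaluation point, and so $\omega_k(x)>0$ for all $k$. It follows that

$$\operatorname{Fix}T_c=\{x\in\mathcal H:\langle x,e_k\rangle=c_k\text{ for all }k\}.$$

For $w\in\operatorname{Fix}T_c$, the inequalities $t\,\tau(t)\ge\tau(t)^2$ and $0\le\omega_k\le\frac14$ give

$$\langle G_c(x),w-x\rangle\ge4\|G_c(x)\|^2. \tag{16}$$

The $k$-th term of the series in (14) is bounded by $2^{-k-2}$ and has Lipschitz constant at most $2^{-k-1}$. Its scalar coefficient is sequentially weakly continuous. Hence $T_c$ is a tame cutter.

*Step 2: the choice of a run.* Let $E_k(c):=E_0+\operatorname{span}\mathcal L_k$, where $\mathcal L_k$ belongs to the run on $T_c$. By Step 1 and (i), Theorem 4.1 applies. Fix $c$ with $c\notin\Lambda(c)$. From now on, $\mathcal L_k$, $E_k$, $x^k$ and $g^k$ refer to this run.

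By (ii), $x^k\rightharpoonup\bar x\in X\cap\operatorname{Fix}T_c=c+E_0$. Since $T_c$ is tame, $g^k\to0$. The space $\Lambda(c)$ is finite-dimensional and contains $E_0$, so $d(\bar x,\Lambda(c))>0$. Let $J_k$ be the isometries given by Theorem 4.2.

As $E_0^\perp$ is infinite-dimensional, there is a linear isometry

$$\iota:X\oplus Y\oplus Y\oplus\mathbb R\to\mathcal H$$

with $\iota(J_0u,0)=u$ for $u\in E_0$. Put

$$Q_ku:=\iota(J_ku,0)\quad(u\in X),\qquad z:=\iota(\sqrt3\,c,0,0,1).$$

Then $\|z\|\le2$, and $\langle Q_ku,z\rangle=\langle u,c\rangle$ for all $u\in X$ by (9). Inequality (16) with $w=c$ yields

$$\langle Q_kg^k,z-Q_kx^k\rangle=\langle g^k,c-x^k\rangle\ge4\|g^k\|^2>2\|Q_kg^k\|^2. \tag{17}$$

*Step 3: the operator $U$.* By (17), we can choose distinct points $a^k$ with

$$\|a^k-Q_kx^k\|\le\min\{\delta_k,2^{-k}\}$$

such that $d^k:=Q_k(x^k+g^k)-a^k$ satisfies (12). Then $d^k\to0$, and $\{a^k\}$ has no norm-convergent subsequence by Theorem 4.2(ii). Lemma 4.2 gives a uniformly continuous cutter $U$ of class $C^\infty$ with $\operatorname{Fix}U=\{z\}$ and

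$$Ua^k=Q_k(x^k+g^k). \tag{18}$$

Suppose that the method is non-repeating. If $x^0,\dots,x^{k-1}$ are distinct, then (15) and $g^l\in X_{l+1}$ show that $g^0,\dots,g^{k-1}$ are linearly independent modulo $E_0$. Hence $x^k$ is new. By induction all $x^k$ are distinct. So are the points $Q_kx^k$, because of the first component in (9). In this case we take $a^k:=Q_kx^k$.

*Step 4: the run on $U$.* Answer the $k$-th evaluation by $Ua^k$. We show by induction that in step $k$ the method holds the list $Q_k\mathcal L_k$ and has recorded the same numbers as in the run on $T_c$.

For $k=0$ this holds because $Q_0=\mathrm{Id}$ on $E_0$. If it holds for $k$, then the method uses the same coefficients as before, and its evaluation point is $Q_kx^k$. By (18) it receives $Q_k(x^k+g^k)$. Since $Q_k$ is a linear isometry, it records the same inner products and forms the list $Q_k\mathcal L_{k+1}$. By Theorem 4.2(i), this list equals $Q_{k+1}\mathcal L_{k+1}$.

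We have obtained a $\delta$-run, which is exact if the method is non-repeating. All its lists and answers lie in the closed subspace $\iota(X\oplus Y\oplus Y\oplus\{0\})$, whose distance from $z$ is 1. This proves (13). □

**Remark 5.1** By (13), the fixed point cannot be recovered by averaging the computed vectors or by passing to weak cluster points. Nevertheless, the residuals $\|g^k\|$ observed by the method tend to 0. Since the recorded numbers do not depend on $\delta$, the theorem also holds if the method chooses each tolerance $\delta_k$ from the numbers recorded so far.

We now return to the general SCFPP. It is enough to keep an arbitrarily sparse infinite family of half-spaces in (4).

**Theorem 5.2** *Let $U_i$ and $T_j$ be QNE operators satisfying the closedness principle, and let $F\ne\emptyset$. Suppose that each of the indices $1,\dots,p+r$ occurs infinitely often in $\{i_k\}$. Let $K$ be any infinite set of nonnegative integers. Then, for every $x^0\in\mathcal H_1$, iteration (4) with*

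$$D_k:=\bigcap_{t\in K,\ t<k}H(x^0,x^t) \tag{19}$$

*converges strongly to $P_Fx^0$.*

*Proof* By (5), $r_k$ is nondecreasing and bounded, and $S_{i_k}x^k-x^k\to0$. Let $\bar r:=\lim_kr_k$. For $t\in K$ and $k>t$ we have $x^k\in H(x^0,x^t)$. Hence (2) gives

$$\|x^k-x^t\|^2\le\bar r^2-r_t^2.$$

Since $K$ is infinite, $\{x^k\}$ is a Cauchy sequence. Denote its limit by $\bar x$.

Fix $w\in F$. Applying (1) to $\frac12(\mathrm{Id}+T_j)$, we obtain, as in [5, Lemma 4.1],

$$\|T_jAx-Ax\|^2\le2\langle T_jAx-Ax,Aw-Ax\rangle=2\|A\|^2\langle V_jx-x,w-x\rangle.$$

Thus $V_j$ inherits the closedness principle from $T_j$, and all $S_i$ satisfy this principle. Passing to the subsequence on which $i_k=i$, we get $\bar x\in\operatorname{Fix}S_i$ for each $i$. So $\bar x\in F$. By (5), $\|\bar x-x^0\|\le d(x^0,F)$, and therefore $\bar x=P_Fx^0$. □

**Corollary 5.1** *Let $\dim\mathcal H=\infty$ and let $M_k\ge2$, $k\geq0$, be integers. The following statements are equivalent.*

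(a) *$M_k\to\infty$.*

(b) *There is a non-repeating method with $m_k\le M_k$ whose evaluation points converge strongly to a fixed point for every QNE operator satisfying the closedness principle.*

(c) *There is a non-repeating method with $m_k\le M_k$ whose evaluation points converge weakly to a fixed point for every uniformly continuous cutter.*

*Proof* Suppose (a). Choose an infinite set $K$ with $2+\#\{t\in K:t<k\}\le M_k$ for all $k$. Use (4) and (19) with the single cutter $\frac12(\mathrm{Id}+U)$, storing $x^0$, $x^k$ and the points $x^t$ with $t\in K$, $t<k$.

The vector $x^{k+1}-x^0$ is a linear combination of the normals of the half-spaces defining $C_k$, and its coefficients can be found from the recorded inner products. So this is a method in the sense of Definition 3.1. It is non-repeating, because by (5) $r_k$ increases strictly as long as the displacements are nonzero. The proof of Theorem 5.2 gives (b).

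Clearly, (b) implies (c). If (c) holds and (a) fails, then the method satisfies the assumptions of Theorem 5.1. Now (13) for the exact run contradicts (c). □

Our last result shows that assumption (ii) of Theorem 5.1 cannot be replaced by the convergence of some stored vector. The method is an exhaustive search and is not meant for computation. Its use of an occupied vector as workspace resembles catalytic computation [16].

**Theorem 5.3** *There is a non-repeating method with $m_k=2$ whose first stored vector converges strongly to $P_{\operatorname{Fix}U}0$ for every continuous cutter $U$ on $\mathcal H$.*

*Proof* Put $G:=U-\mathrm{Id}$. Enumerate all finite sequences of rational pairs $(\alpha,\beta)$ with $\beta\ne0$, including the empty one. Let $\Phi_j$ be the composition of the maps $v\mapsto\alpha v+\beta G(v)$ given by the $j$-th sequence, and let $W$ be the closure of $\{\Phi_j(0):j\ge1\}$. By continuity, $W$ is invariant under these maps for all real $\alpha$ and $\beta$.

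We first show that $W$ is a linear subspace. The set $V:=\{v\in\mathcal H:W+\mathbb Rv\subseteq W\}$ is a closed subspace, and $V\subseteq W$ because $0\in W$. Let $v\in V$, $w\in W$, $\beta\in\mathbb R$ and $\varepsilon>0$. The following points belong to $W$, each as a consequence of the preceding one:

$$\varepsilon w,\qquad\varepsilon w+v,\qquad\varepsilon w+v+\varepsilon\beta G(\varepsilon w+v),\qquad\varepsilon w+\varepsilon\beta G(\varepsilon w+v),\qquad w+\beta G(\varepsilon w+v).$$

Letting $\varepsilon\to0$, we obtain $G(v)\in V$. Hence $\Phi_j(0)\in V$ for all $j$, and $W=V$.

The method stores two vectors $u$ and $v$, both initially 0, and always evaluates $U$ at $v$. In round $n=1,2,\dots$ it does the following for $j=1,\dots,n$. It applies the maps forming $\Phi_j$ to $v$, one per step, and reaches a point $v^{n,j}$. It then evaluates $U$ there and sets

$$u\leftarrow P_{H(0,u)\cap H(v^{n,j},Uv^{n,j})}0,\qquad v\leftarrow\frac{G(v^{n,j})}{n(1+\|G(v^{n,j})\|)}.$$

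Denote the new value of $u$ by $u^{n,j}$. The latest displacement enters each new evaluation point with a nonzero coefficient, so the method is non-repeating. Both stored vectors stay in $W$. By continuity, $v^{n,j}\to\Phi_j(0)$ as $n\to\infty$ for every fixed $j$.

Let $x^*:=P_{\operatorname{Fix}U}0$. As in Sect. 3, we always have $\operatorname{Fix}U\subseteq H(0,u)$. The norms $\|u\|$ increase to a limit $\bar r\le\|x^*\|$, and the differences between successive values of $u$ tend to 0.

Let $\bar u\in W$ be a weak cluster point of $\{u^{n,1}\}$. Along the same subsequence, $u^{n,j}\rightharpoonup\bar u$ for each fixed $j$. Passing to the limit in $u^{n,j}\in H(v^{n,j},Uv^{n,j})$, we get $\bar u\in H(w,Uw)$ for $w=\Phi_j(0)$, and hence for all $w\in W$. The choice $w=\bar u$ gives $U\bar u=\bar u$. Consequently, $\|x^*\|\le\|\bar u\|\le\bar r$, so $\bar r=\|x^*\|$. By (2), $\|x^*-u\|^2\le\|x^*\|^2-\|u\|^2\to0$. □

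## 6 Examples

In the examples $\mathcal H$ is infinite-dimensional and all evaluations are exact.

**Example 6.1** Take $p=r=1$, $A=T_1=\mathrm{Id}$ and $\nu_1^k=\mu_1^k=\frac12$ in (3). The resulting method stores one vector and is non-repeating. It converges weakly for tame cutters by [5, Corollary 5.1]. By Theorem 5.1, for any starting point and any admissible sequence $\{\lambda_k\}$, there is a smooth, uniformly continuous cutter $U_1$ for which no weak cluster point of the iterates solves the problem. In particular, the DC principle in [5, Corollary 5.1] cannot be replaced by the closedness principle used in [1].

**Example 6.2** Consider (4) with a single cutter $U$. By (5), this method is non-repeating and $Ux^k-x^k\to0$. If $U$ satisfies the DC principle, then every weak cluster point is a fixed point. By (5) it equals $P_{\operatorname{Fix}U}x^0$, so assumption (ii) of Theorem 5.1 holds for every choice of the sets $D_k$.

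Hence Haugazeau's method fails for some smooth, uniformly continuous cutter. The same happens for the shrinking projection method if the half-spaces accumulated in $D_k$ are discarded at infinitely many prescribed steps, however rare these are. For the choice (19), the iterates converge to a fixed point for all continuous cutters if and only if $K$ is infinite.

**Example 6.3** Fix $s\ge0$ and $x^0,v\in\mathcal H$, and consider

$$x^{k+1}=\gamma_kv+\sum_{l=0}^{\min\{s,k\}}\big(\alpha_{k,l}x^{k-l}+\beta_{k,l}Ux^{k-l}\big),\qquad\beta_{k,0}\ne0,$$

where the coefficients may depend on the recorded inner products in any way. This includes the Halpern iteration, as well as Ishikawa and multi-step inertial iterations with nonzero step sizes, when they are written in terms of their evaluation points. The method is non-repeating and stores at most $2s+2$ vectors. By Corollary 5.1, no rule for the coefficients makes $x^k$ converge weakly to a fixed point for every uniformly continuous cutter.

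## 7 Conclusions

Consider deterministic non-repeating methods in the sense of Definitions 3.1 and 3.2, in an infinite-dimensional Hilbert space. Convergence of the evaluation points can be guaranteed for all continuous cutters, without the DC principle, exactly when the permitted number of stored vectors tends to infinity (Corollary 5.1). The negative part extends to methods with repeated evaluations if arbitrarily small perturbations of the evaluation points are admitted (Theorem 5.1). The positive part holds for the consistent SCFPP under the closedness principle (Theorem 5.2).

The negative result does not cover randomized methods, or methods which draw infinitely many vectors from an external source such as a basis of the space. We leave open whether it remains true for exact repeated evaluations, and whether the cutter in Theorem 5.1 can be made globally Lipschitz.
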